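# Order Dependence of Epistemic Irrelevance in Homogeneous Non-Vacuous Credal Networks: a Max-Flow Theorem and a Kakutani Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

When local sets of desirable gambles are combined by epistemic irrelevance, the result depends on the order of the variables. This paper determines the size of that dependence. We assume that every local model has a value with lower probability at least $\gamma$, and that its randomness and imprecision vary by at most a factor $1/\gamma$ over the parent configurations. The divergence between two orders is then, up to factors depending only on $\gamma$, a maximum flow through the pairs of variables that they invert. For infinitely many variables there is a dichotomy. If the flow is finite, every null event of the second order is null for the first. If it is infinite, one such event has upper probability one. When the randomness of the variables is bounded below, the same results compare an order with the irrelevant natural extension. Finally, for uniformly positive and uniformly imprecise local models, the null events determine the orientation of all but finitely many arcs.

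**Keywords.** Desirable gambles, epistemic irrelevance, credal networks, Kakutani's theorem, maximum flow.

## 1 Introduction

A Bayesian network defines the same joint distribution whichever compatible order is used to multiply its tables. With imprecise probabilities this is no longer so, because epistemic irrelevance is not symmetric [3]. Moral [15] defined irrelevance for sets of desirable gambles by an asymmetric product of a marginal and a conditional model. He observed that a joint model may decompose in one order and not in another, and suggested that this could help to orient arcs. He also asked whether his definition would change developments based on the weaker one used for credal networks [2].

The weaker definition now has a well developed theory, that of the irrelevant natural extension [4, 5]. Irrelevant products have been studied for sets of gambles [7], and they satisfy laws of large numbers [6]. The closest results we know on the order itself concern exact equality. Hu and Li [12] and Ellis [8] show, under their respective assumptions, that a model can decompose in two directions only in very special cases. Škulj [17] studies reversible imprecise Markov chains under strong independence. Error exponents for testing one adaptive credal model against another are known when both use the same order [1]. These results do not say how different two orders are, or when they disagree about what is practically certain.

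This paper answers both questions for networks satisfying the non-vacuity and homogeneity conditions C1 and C2 below. Zero lower probabilities are allowed and the graph is arbitrary. Each variable receives two numbers, its randomness and its imprecision, which serve as capacities in a flow problem on the inverted pairs. The results are as follows.

- The divergence between two orders lies between two multiples of the maximum flow, with constants independent of the size of the network (Theorem 1).
- In an infinite network, finiteness of the flow decides between absolute continuity and singularity (Theorem 2). This extends Kakutani's theorem on product measures [14] to irrelevant products satisfying C1 (Theorem 3).
- If the randomness of the variables is bounded below, Theorems 1 and 2 also compare Moral's product with the irrelevant natural extension.
- For two arbitrary networks with uniformly positive local models, one of them uniformly imprecise, equal null events force the orders to agree on all but finitely many pairs (Theorem 4).

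The flow appears because an imprecise variable can be biased so as to signal the value of an earlier one. If another order places the signal first, one can use it to bet on that value. Imprecision limits how much a variable can signal, and randomness limits how much there is to be signalled about it. The idea of using permitted actions as a communication channel is familiar from repeated games [11].

Section 2 introduces the models and the flow. Section 3 proves the max-flow theorem and Section 4 the dichotomy. Section 5 deals with the orientation of arcs, and Section 6 concludes.

## 2 Networks of Desirable Gambles

Let $V$ be a finite or countable set of nodes. Variable $X_i$ takes values in a finite set $U_i$, and $\Omega=\prod_i U_i$. A *gamble* is a real function of finitely many variables. Coherence and natural extension are understood as in [15, 18].

Let $G$ be a directed acyclic graph on $V$. An *order* $\pi$ is an enumeration of $V$ in which parents come before their children. Thus each node has finitely many predecessors. A *$\pi$-history* of $i$ is a configuration of its $\pi$-predecessors.

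A *network* assigns a coherent set of desirable gambles $\mathcal D_i(z)$ on $U_i$ to each node $i$ and each configuration $z$ of its parents. The associated credal set is
$$K_i(z)=\{p: E_p[g]\ge 0,\ \forall g\in\mathcal D_i(z)\}.$$
It is non-empty, compact and convex. In particular it has a member whose support contains the supports of all the others, and we call this support the *support* of $K_i(z)$.

### 2.1 Ordered Products and the Irrelevant Natural Extension

The *ordered product* $\mathcal D_\pi$ is the natural extension of the gambles $I_y\,g(X_i)$. Here $y$ is a $\pi$-history of $i$, $I_y$ is its indicator, and $g\in\mathcal D_i(z)$ for the parent configuration $z$ in $y$. This is the result of iterating the product $\otimes$ of [15] along $\pi$.

Let $\mathcal M_\pi$ be the set of probability measures on $\Omega$ giving non-negative expectation to all gambles in $\mathcal D_\pi$. A *$\pi$-kernel* at $i$ assigns a distribution $p_i$ on $U_i$ to each $\pi$-history of $i$. It is *admissible* if this distribution always lies in the corresponding $K_i(z)$. Directly from the definition, $\mathcal M_\pi$ consists of the measures generated by admissible $\pi$-kernels.

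Let $\mathcal D_G$ be the natural extension of the union of all the ordered products. Its credal set is $\mathcal M_G=\bigcap_\sigma\mathcal M_\sigma$. For finite $V$ it is the *irrelevant natural extension* of [5], since for each node there is an order in which its predecessors are exactly its non-descendants.

The letter $\tau$ will stand for either an order or the graph $G$. We write $\overline E_\tau$, $\underline E_\tau$ and $\overline P_\tau$ for upper expectations, lower expectations and upper probabilities over $\mathcal M_\tau$. A Borel event $A$ is *$\tau$-null* if $\overline P_\tau(A)=0$.

### 2.2 Comparing Two Joint Models

For distributions on a finite set, the squared Hellinger distance is
$$H^2(p,q)=1-\sum_u\sqrt{p(u)q(u)}=\tfrac12\sum_u\big(\sqrt{p(u)}-\sqrt{q(u)}\big)^2 .$$
For finite $V$ we define the *divergence* from $\pi$ to $\tau$ by
$$\Delta(\pi,\tau)=-\log\ \inf_{f>0}\ \underline E_\pi[1/f]\;\overline E_\tau[f].$$
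For two precise models $P$ and $Q$ this expression equals $-2\log\sum_x\sqrt{P(x)Q(x)}$, the Rényi divergence of order $1/2$.

For infinite $V$ we use a theorem of Kabanov, Liptser and Shiryaev [13]; see also [16, Ch. VII, §6].

**KLS theorem.** *Let $P$ and $Q$ be generated by kernels $p_i$ and $q_i$ along the same enumeration, with $q_i$ positive wherever $p_i$ is. Then the restriction of $P$ to $\{\sum_iH^2(p_i,q_i)<\infty\}$ is absolutely continuous with respect to $Q$.*

### 2.3 The Flow of a Change of Order

The *randomness* and the *imprecision* of a local model are
$$r_i(z)=1-\max_{u\in U_i}\ \min_{p\in K_i(z)}p(u),\qquad h_i(z)=\max_{p,q\in K_i(z)}H^2(p,q).$$
Fix a value $u_i(z)$ attaining the first maximum and call it the *default*. Node $i$ *deviates* if $X_i$ differs from the default for the values of its parents. Let $Y_i$ be the indicator of this event, whose local upper probability is $r_i(z)$.

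Put $r_i=\max_zr_i(z)$ and $h_i=\max_zh_i(z)$. Keeping only the default in the sum $\sum_u\sqrt{p(u)q(u)}$ shows that $h_i\le r_i$. For a fixed $\gamma\in(0,1)$ we consider three conditions.

**C1.** $r_i\le1-\gamma$ for all $i$.

**C2.** $r_i(z)\ge\gamma r_i$ and $h_i(z)\ge\gamma h_i$ for all $i$ and $z$.

**C3.** $r_i\ge\gamma$ for all $i$.

C1 says that some value has lower probability at least $\gamma$. C2 is automatic when there are no arcs. C3 is needed only when $\tau=G$.

Define the sets of pairs
$$\mathcal I(\pi,\sigma)=\{(j,i): j<_\pi i,\ i<_\sigma j\},\qquad \mathcal I(\pi,G)=\{(j,i): j<_\pi i,\ j\text{ is not an ancestor of }i\}.$$
A *flow* on a set of pairs $\mathcal I$ is a finitely supported function $\varphi\ge0$ on $\mathcal I$ such that
$$\varphi(j,i)\le r_jh_i,\qquad\sum_i\varphi(j,i)\le r_j,\qquad\sum_j\varphi(j,i)\le h_i .$$
Let $\Phi(\mathcal I)$ be the supremum of $\sum\varphi(j,i)$ over all flows, and write $\Phi(\pi,\tau)$ for $\Phi(\mathcal I(\pi,\tau))$. The max-flow min-cut theorem [9] gives
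$$\Phi(\mathcal I)=\min_{S,T\subseteq V}\Big[\sum_{j\in T}r_j+\sum_{i\in S}h_i+\sum_{(j,i)\in\mathcal I,\ j\notin T,\ i\notin S}r_jh_i\Big].\tag{1}$$
Minimizing over $S$, we obtain
$$\Phi(\mathcal I)=\min_{T\subseteq V}\Big[\sum_{j\in T}r_j+\sum_ih_i\min\Big\{1,\sum_{j\notin T,\ (j,i)\in\mathcal I}r_j\Big\}\Big].\tag{2}$$
These formulas also hold for infinite $V$. To see this, take minimizers on an increasing sequence of finite sets exhausting $V$ and pass to a pointwise convergent subsequence.

**Example 1** *Take $n\ge2$ coins and no arcs, with probabilities of heads in $[\frac12-\delta,\frac12+\delta]$ and $\delta\le\frac14$. Write $\asymp$ for equality up to constant factors. Then $r_i\asymp1$ and $h_i\asymp\delta^2$.*

- *If $\sigma$ moves the last coin to the front, then $\Phi(\pi,\sigma)\asymp\delta^2$.*
- *If $\sigma$ moves the first coin to the end, then $\Phi(\pi,\sigma)\asymp\min\{1,n\delta^2\}$.*
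- *If $\sigma$ reverses the order, or only swaps the coins in consecutive pairs, then $\Phi(\pi,\sigma)\asymp n\delta^2$.*

## 3 The Max-Flow Theorem

**Theorem 1** *Let a finite network satisfy C1 and C2, and let $\pi$ be an order. Let $\tau$ be another order or, if C3 also holds, the graph $G$. Put $\Phi=\Phi(\pi,\tau)$ and $c=10^{-11}\gamma^8$. Then*
$$c\,\Phi\ \le\ \Delta(\pi,\tau)\ \le\ \frac2\gamma\,\Phi .$$
*Moreover:*

1. *Some event $A$ has $\overline P_\pi(A)\ge1-e^{-c\Phi/2}$ and $\overline P_\tau(A)\le e^{-c\Phi/2}$.*
2. *Every event $A$ has $1-\overline P_\pi(A)+\overline P_\tau(A)\ge\frac12e^{-2\Phi/\gamma}$.*
3. *Every gamble $f$ with values in $[0,1]$ has $\overline E_\pi[f]-\overline E_\tau[f]\le\sqrt{2\Phi/\gamma}$.*

The proof takes four lemmas. Conditions C1 and C2 are assumed throughout the section.

### 3.1 From Cuts to Approximations

**Lemma 1** *If $V$ is finite, then for every $P\in\mathcal M_\pi$ there is $Q\in\mathcal M_\tau$ with $\sum_x\sqrt{P(x)Q(x)}\ge e^{-\Phi(\pi,\tau)/\gamma}$.*

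Proof.- Let $p_i$ be admissible $\pi$-kernels generating $P$. Call a $\pi$-predecessor $j$ of $i$ *hidden from $i$* if $(j,i)\in\mathcal I(\pi,\tau)$, and *visible* otherwise. The parents of $i$ are visible.

Given a $\pi$-history $x$ of $i$, build another one, $\hat x$, in the order $\pi$. Visible nodes keep their values. Each hidden node gets its default for the values of its parents in $\hat x$. Put $q_i(\cdot|x)=p_i(\cdot|\hat x)$.

This kernel is admissible and depends only on visible nodes. These precede $i$ in $\tau$ if $\tau$ is an order, and in every order if $\tau=G$. Hence $Q=\prod_iq_i$ belongs to $\mathcal M_\tau$. If no node hidden from $i$ deviates, then $\hat x=x$. Therefore
$$H^2(p_i,q_i)\le h_i\min\Big\{1,\sum_{j\text{ hidden from }i}Y_j\Big\}.\tag{3}$$

Let $T$ attain the minimum in (2). We define auxiliary kernels $\tilde p_i$ and weights $a_i$.

- For $i\in T$, let $a_i=1-r_i$ and let $\tilde p_i$ be the point mass at the default.
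- For $i\notin T$, let $a_i=1-H^2(p_i,q_i)$ and $\tilde p_i=\sqrt{p_iq_i}/a_i$.

In both cases $\sqrt{p_iq_i}\ge a_i\tilde p_i$ and $a_i\ge\gamma$, so $\log a_i\ge-(1-a_i)/\gamma$. Under $\tilde P=\prod_i\tilde p_i$ the nodes of $T$ never deviate, and any other node $j$ deviates with probability at most $r_j$. By Jensen's inequality, (3) and (2),
$$\sum_x\sqrt{P(x)Q(x)}\ \ge\ E_{\tilde P}\Big[\prod_ia_i\Big]\ \ge\ \exp\Big(-\frac1\gamma\sum_iE_{\tilde P}[1-a_i]\Big)\ \ge\ e^{-\Phi(\pi,\tau)/\gamma}.\qquad ■$$

### 3.2 From Flows to Gambles

For a finite set of pairs $F$, put
$$\beta_i=\sum_{j:(j,i)\in F}r_j,\qquad v_j=\sum_{i:(j,i)\in F}h_i,\qquad W=\sum_{(j,i)\in F}r_jh_i=\sum_i\beta_ih_i=\sum_jr_jv_j .$$
If $(j,i)\in F$, we say that $j$ is a *source* of $i$ and that $i$ is a *signal* of $j$.

**Lemma 2** *Every finite set of pairs $\mathcal I$ of distinct nodes contains a set $F$ in which no node is both a source and a signal, all $\beta_i\le1-\gamma/2$, all $v_j\le1$, and $W\ge\gamma\Phi(\mathcal I)/16$.*

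Proof.- Take $F_0\subseteq\mathcal I$ maximal subject to the bounds on $\beta_i$ and $v_j$, and let $W_0$ be its weight. With respect to $F_0$, put $S=\{i:\beta_i>\gamma/2\}$ and $T=\{j:v_j>\gamma\}$. Since $r_j,h_i\le1-\gamma$, maximality implies that $F_0$ contains every $(j,i)\in\mathcal I$ with $j\notin T$ and $i\notin S$. By (1),
$$\Phi(\mathcal I)\le W_0/\gamma+2W_0/\gamma+W_0\le4W_0/\gamma .$$
Colour the nodes red or blue by independent fair coins, and keep the pairs $(j,i)$ with $j$ blue and $i$ red. The expected weight kept is $W_0/4$, so some colouring keeps at least that much. ■

The next lemma is the main step. One source may need many weak signals, and one signal may have to serve many sources that rarely deviate. In addition, the stakes must be non-negative, because the order $\sigma$ supplies only an upper bound for the probability of a deviation.

**Lemma 3** *Let $\pi,\sigma$ be orders and let $V_0\subseteq V$ be finite. Put $\Phi_0=\Phi(\mathcal I(\pi,\sigma)\cap V_0^2)$. There are a gamble $f>0$ and admissible $\pi$-kernels at the nodes of $V_0$ such that $\overline E_\sigma[f]\le1$ and*
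$$E_P[1/f]\le\exp\big(-\gamma^7\Phi_0/(1.28\cdot10^9)\big)$$
*for every $P\in\mathcal M_\pi$ having those kernels.*

Proof.- Take $F\subseteq\mathcal I(\pi,\sigma)\cap V_0^2$ from Lemma 2. At nodes that are neither sources nor signals, any admissible kernel will do.

*Step 1: local choices.* For a source $j$, let $b_j$ be $r_j(z)$ evaluated at the values of its parents. We use at $j$ a kernel under which $j$ deviates with probability exactly $b_j$.

For a signal $i$ and a parent configuration $z$, choose $p,q\in K_i(z)$ with $H^2(p,q)\ge\gamma h_i$. Put $m=(p+q)/2$ and $\eta_0=(p-q)/(p+q)$, with $0/0=0$. Then $E_m[\eta_0]=0$ and
$$E_m[\eta_0^2]=\frac12\sum_u\frac{(p(u)-q(u))^2}{p(u)+q(u)}\ge H^2(p,q).$$
So there is $\lambda\in[-1,1]$ such that $\eta=\lambda\eta_0$ satisfies $E_m[\eta^2]=\gamma h_i$ and $E_m[(\eta^+)^2]\ge\gamma h_i/2$. Both $m$ and $m'=m(1+\eta)$ belong to $K_i(z)$. The gamble $\zeta=\eta^+-E_m[\eta^+]$ satisfies
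$$-\sqrt{h_i}\le\zeta\le1,\qquad E_m[\zeta]=0,\qquad\frac{\gamma h_i}2\le E_{m'}[\zeta]\le h_i,\qquad E_m[\zeta^2],\,E_{m'}[\zeta^2]\le2h_i,\tag{4}$$
because $E_{m'}[\zeta]=E_m[(\eta^+)^2]$ and $m'\le2m$. Write $\zeta_i$ for this gamble as a function of $X_i$ and its parents.

*Step 2: the kernels at the signals.* Every source $j$ has a counter $\xi_j$, initially $0$. Go through the signals in the order $\pi$. When signal $i$ is reached, all its sources have been observed. Let $C_i$ be the set of sources $j$ of $i$ such that

(a) the current counter satisfies $|\xi_j|\le\sqrt{v_j}$, and

(b) no source of $i$ that precedes $j$ in $\sigma$ deviates.

By (b), $s_i=\sum_{j\in C_i}Y_j$ is $0$ or $1$. At $i$ we use $m'$ if $s_i=1$ and $m$ if $s_i=0$. We then add $\zeta_i$ to $\xi_j$ for every $j\in C_i$. A counter that violates (a) never changes again. From now on $\xi_j$ denotes the final value.

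*Step 3: the gamble.* Put $t_j=2\sqrt{v_j}+\xi_j$. By (a), (4) and $h_i\le v_j$, we have $t_j\ge0$ everywhere on $\Omega$.

The recursion for $\xi_j$ involves only the $\zeta_i$ of the signals of $j$ and the $Y_k$ with $k<_\sigma j$. The signals of $j$ and their parents precede $j$ in $\sigma$. Hence $t_j$, like $b_j$, is a function of the $\sigma$-history of $j$. Let $\theta=\gamma^3/4000$ and define
$$Z=\prod_{j\text{ source}}(1+\theta t_j)^{Y_j}e^{-\theta b_jt_j},\qquad f=Z^{1/5}.$$
Under any $Q\in\mathcal M_\sigma$, the factor of $j$ has expectation at most $(1+\theta b_jt_j)e^{-\theta b_jt_j}\le1$ given the $\sigma$-history of $j$. So $E_Q[Z]\le1$, and $E_Q[f]\le1$ by concavity.

*Step 4: two pointwise inequalities.* Put $g_i=\sum_{j\in C_i}(Y_j-b_j)$ and
$$B_1=2\sum_j\sqrt{v_j}\,(Y_j-b_j),\qquad B_2=\sum_j(Y_j-b_j)\xi_j=\sum_ig_i\zeta_i,$$
$$N=\sum_jY_jv_j,\qquad R=\sum_jY_j\xi_j^2,\qquad\Gamma=\sum_is_ih_i .$$
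We have $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $t_j^2\le8v_j+2\xi_j^2$. Hence
$$\log Z\ge\theta(B_1+B_2)-\theta^2(4N+R).\tag{5}$$

Let $\Lambda$ be the sum of $h_i$ over the signals that have a deviating source. For such a signal $i$, let $j$ be its first deviating source in $\sigma$. Either $j\in C_i$, so that $s_i=1$, or $j$ violates (a), so that $Y_j\xi_j^2>v_j$. The signals of $j$ have total imprecision $v_j$. Therefore
$$\Lambda\le\Gamma+R.\tag{6}$$

*Step 5: five exponential bounds.* We use the standard exponential supermartingale. Let $d_k\le1$ be a function of $X_k$ and the $\pi$-history of $k$. Let $a_k$ be a function of that history which bounds the conditional $P$-expectation of $d_k+d_k^2$ from above. Since $e^x\le1+x+x^2$ for $x\le1$, the sum $\Xi=\sum_k(d_k-a_k)$ satisfies $E_P[e^\Xi]\le1$. Put $\alpha=30\theta^2/\gamma$, so that $\theta^2\le\alpha\le1/9$.

(i) Take $d_j=-2\theta\sqrt{v_j}(Y_j-b_j)$ at the sources. Its conditional mean is $0$ and its second moment is at most $4\theta^2r_jv_j$. This gives
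$$\Xi_1=-\theta B_1-4\theta^2W .$$

(ii) Take $d_i=-\theta g_i\zeta_i$ at the signals, noting that $g_i$ is a function of the $\pi$-history. If $s_i=1$, then $\gamma/2\le1-\beta_i\le g_i\le1$. If $s_i=0$, then $g_i^2\le\beta_i$. By (4) we can take $a_i=-\theta\gamma^2s_ih_i/4+2\theta^2h_i(s_i+\beta_i)$. This gives
$$\Xi_2=-\theta B_2+\theta\gamma^2\Gamma/4-2\theta^2(\Gamma+W).$$

(iii) The counter of a deviating source changes at $i$ only if $s_i=1$, and then only one such counter is updated. Its square changes by $D_i=2\xi\zeta_i+\zeta_i^2$, where $\xi$ is its previous value and $|\xi|\le1$. Put $D_i=0$ if $s_i=0$, so that $R=\sum_iD_i$. We have $|D_i|\le3|\zeta_i|\le 3$. By (4), the conditional mean of $D_i$ is at most $4s_ih_i$ and its second moment is at most $18s_ih_i$. Taking $d_i=3\alpha D_i$ and $a_i=30\alpha s_ih_i$ gives
$$\Xi_3=3\alpha R-30\alpha\Gamma .$$

(iv) Taking $d_j=4\theta^2v_jY_j$ and $a_j=8\theta^2v_jr_j$ gives
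$$\Xi_4=4\theta^2N-8\theta^2W .$$

(v) Let $n_j\le1$ be the sum of $h_i$ over the signals of $j$ that have no deviating source before $j$ in $\pi$. Then $\Lambda=\sum_jY_jn_j$. Counting only the signals with no deviating source shows that $\sum_jr_jn_j\ge W-\Lambda$. As $b_j\ge\gamma r_j$, we can take $d_j=-\alpha Y_jn_j$ and $a_j=-\alpha\gamma r_jn_j/2$. Using (6), this gives
$$\Xi_5\ge-\alpha\Lambda+\frac{\alpha\gamma}2(W-\Lambda)\ge15\theta^2W-2\alpha(\Gamma+R).$$

*Step 6: conclusion.* Adding the five expressions,
$$\sum_{l=1}^5\Xi_l\ge-\theta(B_1+B_2)+4\theta^2N+\alpha R+\Big(\frac{\theta\gamma^2}4-2\theta^2-32\alpha\Big)\Gamma+\theta^2W .$$
The coefficient of $\Gamma$ is non-negative, since $2\theta^2+32\alpha\le962\,\theta^2/\gamma\le\theta\gamma^2/4$. With $\alpha\ge\theta^2$ and (5), we get $\sum_l\Xi_l\ge-\log Z+\theta^2W$. By Hölder's inequality,
$$E_P[1/f]\le e^{-\theta^2W/5}\prod_{l=1}^5E_P[e^{\Xi_l}]^{1/5}\le e^{-\theta^2W/5}.$$
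It remains to insert $W\ge\gamma\Phi_0/16$. ■

### 3.3 The Irrelevant Natural Extension

In general no single order inverts all the pairs in $\mathcal I(\pi,G)$. Under C3, however, one order achieves a fixed fraction of the flow value. An unweighted relative of this fact is the link between matchings and two-processor schedules in [10].

**Lemma 4** *Assume C3, and let $V_0\subseteq V$ be finite. There is an order $\sigma$ with*
$$\Phi(\mathcal I(\pi,\sigma)\cap V_0^2)\ge\frac\gamma{36}\,\Phi(\mathcal I(\pi,G)\cap V_0^2).$$

Proof.- Give each node of $V_0$ a load, initially $0$, and call it *full* once its load is at least $2$. Go through $V_0$ in the order $\pi$. At node $i$, consider the nodes $j\in V_0$ that are not full and have $(j,i)\in\mathcal I(\pi,G)$. If there are any, let $a(i)$ be the last of them in $\pi$ and add $h_i$ to its load. All loads stay below $3$.

Let $S$ be the set where $a$ is defined, let $w=\sum_{i\in S}h_i$, and let $T$ be the final set of full nodes. Then $|T|\le w/2$. Every pair $(j,i)$ under consideration has $i\in S$ or $j\in T$. So (1) gives $\Phi(\mathcal I(\pi,G)\cap V_0^2)\le3w/2$.

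The set $S\setminus T$ has total imprecision at least $w/2$. Colour the nodes at random, and let $S'$ consist of the red $i\in S\setminus T$ for which $a(i)$ is blue. For some colouring, $S'$ has total imprecision at least $w/8$.

Add to $G$ the arcs $i\to a(i)$ for $i\in S'$. We claim that no cycle is created. Otherwise, among the tails of the new arcs on a cycle, let $i$ be the last in $\pi$. The node $a(i)$ is blue, so the cycle leaves it along arcs of $G$ until it reaches the next tail $i'$ of a new arc. Thus $a(i)$ is an ancestor of $i'$. It follows that $i'\ne i$ and $a(i)<_\pi i'<_\pi i$. Since $i'\in V_0$ is never full, the choice of $a(i)$ forces $i'$ to be an ancestor of $i$. Then $a(i)$ is an ancestor of $i$, a contradiction.

Take a finite initial segment of $\pi$ containing $V_0$, and reorder it compatibly with the enlarged graph. This gives an order $\sigma$ that inverts $(a(i),i)$ for all $i\in S'$. The values $\varphi(a(i),i)=r_{a(i)}h_i/3$ on these pairs form a flow, with total at least $\gamma w/24$. ■

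*Proof of Theorem 1.-* Let $f>0$. Take $P$ attaining $\underline E_\pi[1/f]$, and take $Q$ from Lemma 1. The Cauchy–Schwarz inequality gives $E_P[1/f]E_Q[f]\ge e^{-2\Phi/\gamma}$, which is the upper bound on $\Delta$.

Write $\rho=\sum_x\sqrt{P(x)Q(x)}$. Statements 2 and 3 follow from Lemma 1 and the standard inequalities $\sum_x\min\{P(x),Q(x)\}\ge\rho^2/2$ and $\frac12\sum_x|P(x)-Q(x)|\le\sqrt{1-\rho^2}$.

For the lower bound, apply Lemma 3 with $V_0=V$. If $\tau=G$, apply it to the order given by Lemma 4 and use $\mathcal M_G\subseteq\mathcal M_\sigma$. In both cases we get $f>0$ and $P\in\mathcal M_\pi$ with $\overline E_\tau[f]\le1$ and $E_P[1/f]\le e^{-c\Phi}$. So $\Delta\ge c\Phi$. Markov's inequality gives statement 1 for $A=\{f\ge e^{c\Phi/2}\}$. ■

**Example 2** *Assume C1, C2 and $h_i\ge\gamma$ for all $i$, and let constants depend on $\gamma$. A maximal matching of inverted pairs gives both a flow and a cut. Hence $\Delta(\pi,\sigma)$ is comparable to the least number of nodes whose deletion makes $\pi$ and $\sigma$ agree, their Ulam distance. For a Markov chain, $\Delta(\pi,G)=0$. For a hidden Markov model with $n\ge2$ observed leaves, $\Delta(\pi,G)\asymp n$ for every order $\pi$, since no leaf is an ancestor of another.*

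## 4 The Dichotomy for Infinite Networks

**Theorem 2** *Let a countably infinite network satisfy C1 and C2, and let $\pi$ be an order. Let $\tau$ be another order or, if C3 also holds, the graph $G$.*

1. *If $\Phi(\pi,\tau)<\infty$, every $\tau$-null event is $\pi$-null.*
2. *If $\Phi(\pi,\tau)=\infty$, there is a $\tau$-null event $A$ with $\overline P_\pi(A)=1$.*

Proof.- Suppose that the flow is finite. Let $T$ attain the minimum in (2), and let $P\in\mathcal M_\pi$. Mix the kernel at the $k$-th node, with weight $2^{-k}$, with a member of the local set having the largest support. The new measure is in $\mathcal M_\pi$ and is at least $\prod_k(1-2^{-k})$ times $P$. So we may assume that all the kernels $p_i$ have the largest support.

Let $y$ be a configuration of a finite initial segment of $\pi$. Define $Q_y\in\mathcal M_\tau$ as in Lemma 1, except that a hidden node in this segment gets its value from $y$ instead of its default. Its kernels $q_i$ have the same supports as the $p_i$.

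Let $A_y$ be the event that the segment equals $y$ and no later node of $T$ deviates. On $A_y$,
$$\sum_iH^2(p_i,q_i)\le\sum_ih_i\min\Big\{1,\sum_{j\notin T,\ j\text{ hidden from }i}Y_j\Big\}.$$
By (2), the right-hand side has finite $P$-expectation. By the KLS theorem, the restriction of $P$ to $A_y$ is absolutely continuous with respect to $Q_y$.

Since $\sum_{j\in T}r_j<\infty$, almost surely only finitely many nodes of $T$ deviate. So the countably many events $A_y$ cover $P$-almost all of $\Omega$, and $P$ vanishes on every $\tau$-null event.

Suppose now that the flow is infinite. Deleting a node lowers it by at most $2$. So there are disjoint finite sets $V_1,V_2,\ldots$ with $\Phi(\mathcal I(\pi,\tau)\cap V_k^2)\ge k$. Apply Lemma 3 to each $V_k$, after Lemma 4 if $\tau=G$.

The sets are disjoint, so a single $P\in\mathcal M_\pi$ has all the prescribed kernels. We obtain gambles $f_k>0$ with $\overline E_\tau[f_k]\le1$ and $E_P[1/f_k]\le e^{-ck}$. By Markov's inequality and the Borel–Cantelli lemma, the event
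$$A=\{f_k\ge e^{ck/2}\text{ for infinitely many }k\}$$
is $\tau$-null and has $P(A)=1$. ■

**Example 3** *Take binary variables and no arcs, with the probability of $X_k=1$ in $[0,1/(k+1)]$. Then $r_k\asymp h_k\asymp1/k$. Fix $0<a<1$, and let $\sigma$ reverse each block of indices $\exp(s^a)<k\le\exp((s+1)^a)$, for $s=1,2,\ldots$*

*For large $s$, the sum of the $r_k$ in block $s$ is of order $s^{a-1}$. All pairs in the block can then be used at full capacity, and they carry a flow of order $s^{2a-2}$. So the two orders have the same null events if $a<1/2$. If $a\ge1/2$, each gives upper probability one to a null event of the other.*

Neither C1 nor C2 can simply be dropped. Vacuous local models on binary variables have $r_i=h_i=1$, yet they give the same product in every order. For C2, let a fair root decide whether an infinite sequence of coins is fair or is as in Example 1, and swap the coins in pairs. The largest $\pi$-upper probability of a $\sigma$-null event is then $1/2$.

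To compare different local models we need one more lemma. Its test is the classical one for convex sets in Hellinger distance, due to Le Cam and Birgé.

**Lemma 5** *Consider any countably infinite network with an order $\sigma$. Let $P$ be generated by $\sigma$-kernels $p_k$, not necessarily admissible, whose supports lie in those of the local credal sets. Let $e_k$ be the minimum of $H^2(p_k,q)$ over $q$ in the local set.*

1. *If $\sum_ke_k<\infty$ $P$-almost surely, then $P$ vanishes on all $\sigma$-null events.*
2. *Some $\sigma$-null event contains $P$-almost all of $\{\sum_ke_k=\infty\}$.*

Proof.- Let $q_k$ attain the minimum. It is positive wherever $p_k$ is. Otherwise, mixing it with weight $\varepsilon$ with a member of largest support would add a term of order $\sqrt\varepsilon$ to $\sum\sqrt{p_kq_k}$ and lose only $O(\varepsilon)$. Statement 1 now follows from the KLS theorem.

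Put $g_k=\sqrt{p_k/q_k}$ on the support of $p_k$, and $g_k=0$ elsewhere. Differentiating from $q_k$ towards any member $q$ of the local set gives $E_q[g_k]\le1-e_k\le1$. Number the nodes by $\sigma$. Then $Z_n=\prod_{k\le n}g_k(X_k)$ is a non-negative supermartingale under every member of $\mathcal M_\sigma$, so $\{Z_n\to\infty\}$ is $\sigma$-null.

Under $P$, the process $1/\big(Z_n\prod_{k\le n}(1-e_k)\big)$ is a non-negative martingale, and hence is almost surely bounded. So $Z_n\to\infty$ almost surely on $\{\sum_ke_k=\infty\}$. ■

**Theorem 3** *Consider two networks without arcs on the same countably infinite set of variables, both satisfying C1. Suppose that their local sets $K_i$ and $L_i$ have equal supports, and let $d_i$ be the Hausdorff distance between them in the metric $H$. The product of the $K_i$ in an order $\pi$ and the product of the $L_i$ in an order $\sigma$ have the same null events if and only if*
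$$\sum_id_i^2+\Phi(\pi,\sigma)+\Phi(\sigma,\pi)<\infty,$$
*where the flows are computed from the $K_i$. Otherwise, some event is null for one product and has upper probability one for the other.*

Proof.- Suppose that $\sum_id_i^2=\infty$. After exchanging the two families if necessary, there are $p_i\in K_i$ with $\sum_i\min_{q\in L_i}H^2(p_i,q)=\infty$. Their product measure belongs to the first model. By Lemma 5 it is concentrated on a null event of the second.

Suppose that $\sum_id_i^2<\infty$. By Lemma 5, the two families have the same null events when they are combined in the same order. If both flows are finite, Theorem 2 then gives equality of the null events. If $\Phi(\pi,\sigma)=\infty$, Theorem 2 gives the required event.

If $\Phi(\sigma,\pi)=\infty$, then for the $K_i$ some $\pi$-null event is not $\sigma$-null, and so the same holds for the $L_i$. Theorem 2, applied to the $L_i$, now gives a $\pi$-null event with upper probability one in the second product. ■

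For precise models the flows vanish and the criterion is Kakutani's [14].

## 5 The Orientation of Arcs

So far both orders were compatible with the same graph. In a precise model, Bayes' rule lets us reverse arcs and compensate by changing the local models. Under uniform positivity and imprecision, no choice of local models compensates for infinitely many reversals, even if only the null events have to be preserved.

**Theorem 4** *Consider two networks on the same countably infinite set of variables, with arbitrary graphs, local sets $K_i(z)$ and $L_i(z)$, and orders $\pi$ and $\sigma$ respectively. Suppose that every value has lower probability at least $\gamma$ in every local set, and that every $L_i(z)$ has imprecision at least $\gamma$. If the two ordered products have the same null events, then $\mathcal I(\pi,\sigma)$ is finite. In particular, only finitely many arcs have opposite directions in the two graphs.*

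Proof.- Suppose that $\mathcal I(\pi,\sigma)$ is infinite. Each node belongs to finitely many inverted pairs, since its partners precede it in one of the two orders. For each $j$ that occurs as a first coordinate, let $i$ be the first node in $\sigma$ with $(j,i)\in\mathcal I(\pi,\sigma)$. Every $\sigma$-predecessor of $i$ then precedes $j$, and hence $i$, in $\pi$. This gives inverted pairs $(j_s,i_s)$, $s\ge1$, with distinct $i_s$, such that the $\sigma$-history of $i_s$ is part of its $\pi$-history.

For each $\sigma$-history of $i_s$, choose two values $u,v$ such that $\ell_s(q)=\log(q(u)/q(v))$ varies by at least $2\gamma$ on the corresponding set $L_{i_s}(z)$. Such values exist. Otherwise any two members would satisfy $q'>e^{-2\gamma}q$, giving $H^2(q,q')<1-e^{-\gamma}<\gamma$.

Every $U_j$ has at least two elements; label one of them $0$. Define $P$ in the first model as follows. At $i_s$, maximize $\ell_s$ over the local set if $X_{j_s}=0$, and minimize it otherwise. Use any admissible kernels elsewhere.

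All finite configurations have positive probability under $P$, so its $\sigma$-kernels are well defined. Let $e_k$ be their squared Hellinger distances from the sets $L_k(z)$. Since the null events agree, Lemma 5 gives $\sum_ke_k<\infty$ $P$-almost surely. Passing to a subsequence of the pairs, we may assume that

(a) $i_s$ and all its $\pi$-predecessors come before $i_{s+1}$ in $\sigma$, and

(b) $P\big(\sum_{k\ge_\sigma i_s}e_k>2^{-s}\big)\le(\gamma/2)^s$.

In particular $i_s<_\sigma j_s<_\sigma i_{s+1}$.

Let $a_s$ be the $\sigma$-kernel of $P$ at $i_s$. It is an average of $\pi$-kernels, so $a_s\ge\gamma$. For each $\sigma$-history choose $q_s\in L_{i_s}(z)$ such that $\delta_s=\ell_s(q_s)-\ell_s(a_s)$ satisfies $|\delta_s|\ge\gamma$. Let $P'$ have the $\sigma$-kernels of $P$, with each $a_s$ replaced by $q_s$. On the variables preceding $i_{s+1}$ in $\sigma$,
$$\frac{dP'}{dP}=\prod_{t\le s}\frac{q_t(X_{i_t})}{a_t(X_{i_t})}\le\gamma^{-s}.\tag{7}$$
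By (b) and (7), the sum of the $e_k$ over $i_s\le_\sigma k<_\sigma i_{s+1}$ exceeds $2^{-s}$ with $P'$-probability at most $2^{-s}$. Hence $\sum_ke_k<\infty$ $P'$-almost surely.

By Lemma 5, $P'$ vanishes on the null events of the second model, and therefore on those of the first. Let $p_s$ and $p'_s$ be the $\pi$-kernels of $P$ and $P'$ at $i_s$. Applying Lemma 5 to the first model, we find that the Hellinger distance from $p'_s$ to $K_{i_s}(z)$ tends to $0$ $P'$-almost surely.

On the other hand, the density (7) is a function of $X_{i_s}$ and its $\pi$-history, and only its last factor involves $X_{i_s}$. By (a), $p'_s$ is therefore proportional to $p_sq_s/a_s$, so
$$\ell_s(p'_s)=\ell_s(p_s)+\delta_s .$$
Consider the event
$$A_s=\{\delta_s>0,\ X_{j_s}=0\}\cup\{\delta_s<0,\ X_{j_s}\ne0\}.$$
On $A_s$, the number $\ell_s(p'_s)$ lies at least $\gamma$ outside the range of $\ell_s$ on $K_{i_s}(z)$. All members of that set are bounded below by $\gamma$. So on $A_s$ the distance from $p'_s$ to the set is at least a positive constant depending only on $\gamma$.

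The $\sigma$-history of $j_s$ determines $\delta_s$, and $e_{j_s}\to0$ $P'$-almost surely. So the conditional $P'$-probability of $A_s$ given that history is eventually at least $\gamma/2$. By Lévy's conditional Borel–Cantelli lemma, $P'$-almost surely infinitely many $A_s$ occur. This is a contradiction. ■

For finite networks it follows that a single reversed arc has an effect that does not fade as the network grows.

**Corollary 1** *For every $\gamma>0$ there is $\varepsilon>0$ with the following property. Let two finite networks on the same variables satisfy the positivity and imprecision assumptions of Theorem 4, and let their orders be different. Then their ordered products assign upper previsions differing by at least $\varepsilon$ to some gamble with values in $[0,1]$.*

Proof.- Otherwise, for each $s$ there is such a pair of networks whose upper previsions differ by at most $2^{-s}$ on all these gambles. By the minimax theorem, each member of either joint credal set is within total variation $2^{-s}$ of a member of the other.

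Place these pairs one after another as blocks, with no arcs between blocks. Given a measure in one of the two infinite products, replace the conditional law of each block by a nearby member of the other credal set. This gives a measure in the other product. Since $H^2$ is at most the total variation, the KLS theorem, with blocks as variables, shows that the first measure is absolutely continuous with respect to the second. So the two products have the same null events and infinitely many inverted pairs, contradicting Theorem 4. ■

## 6 Conclusions

Under C1 and C2, the dependence of an irrelevant product on its order is governed by a maximum flow. This flow is computed from two numbers per variable, without any inference in the network. It gives the divergence between finite products up to constant factors, and it decides exactly when infinite products have the same null events. Under C3 it also measures the difference between the decomposition-based irrelevance of [15] and the irrelevant natural extension.

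The separating events distinguish the models, not all of their members. Every order of a given network contains its strong extension, so data generated by a Bayesian network in that extension cannot reveal the order.

Several questions remain open. We have not tried to optimize the constants in Theorem 1, and the constant in Corollary 1 is not explicit. We do not know whether C3 is needed when $\tau=G$. It would also be useful to have a criterion for networks in which imprecision varies freely with the parents, and one that compares the irrelevant natural extension with the strong extension.
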